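# A Short Proof of the Weierstrass Necessary Condition for Fractional Calculus of Variations

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the fixed-endpoint problem for a functional containing a Caputo derivative of order $0<\alpha\le 1$ and a Riemann–Liouville integral of order $\beta>0$. Yusubov, Yusubov and Mahmudov obtained for it a necessary condition for strong and weak local minima, from which the Weierstrass and Legendre conditions follow. We give a short proof of their theorem, using an oscillating variation that meets the end condition exactly and tends to zero uniformly. The proof needs no asymptotic expansions, treats all $\alpha$ and $\beta$ together, and assumes only continuity of the integrand. In a separate section we recover the Euler–Lagrange, isoperimetric and corner conditions.

## 1. Introduction

The condition which Weierstrass presented in his lectures of 1879 is traditionally proved with a needle variation. The derivative of the minimizer is changed on a short interval, and a compensating change returns the curve to its original position. The Caputo derivative has memory, so in the fractional problem the varied curve stays displaced after the needle has ended. Two difficulties result. The curve must still reach the prescribed endpoint, and the displacement must contribute less to the functional than the needle does.

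In the paper [1], Bourdin and Ferreira discussed this obstacle and obtained the Legendre condition under terminal constraints. They used Ekeland's principle, following the proof of the fractional maximum principle in [2]. In the article [3], the Legendre condition was derived from the second variation, and the end condition was restored by subtracting a constant from the derivative of the variation.

The closest work is that of Yusubov, Yusubov and Mahmudov [4]. Its main result, Theorem 6.1, is a Weierstrass-type inequality for integrands $L(t,x,y)$ that need not be differentiable in $y$. The proof there, which is the only one we know, uses a needle of width of order $\varepsilon$ with a correction term $k(\varepsilon)$. The variation is computed on four intervals and expanded to second order in $\varepsilon$. The contribution of the displacement is then shown to be $o(\varepsilon)$ with the help of $L_x$, separately for $\beta<1$ and $\beta\ge1$.

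In the present paper the interval of variation is kept fixed, and the derivative oscillates on it more and more rapidly. The switching points are placed according to the weight $(t_1-t)^{\alpha-1}$, which makes the end condition exact. The gain in the functional no longer tends to zero. It is therefore enough to know that the displacement tends to zero, and no rate is needed. The correction term, the expansions, the case distinction and the assumption on $L_x$ all become unnecessary.

Rapid oscillation is a classical device. It underlies the relaxation theory of Bogolyubov and Young (see [5]), and the first part of our lemma is an elementary case of the chattering lemma [6]. For $\alpha=1$, Frink and Frink [7] used polygonal variations to derive the Weierstrass condition without $L_x$. Lin and Yong [8] combined spike variations with a Lyapunov-type theorem for singular Volterra equations, and Gomoyunov [9] used relaxed controls for Caputo systems. What we add is the observation that, with the weighted choice of switching points, this device gives the theorem of [4] directly.

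Section 2 fixes the notation. Section 3 constructs the variation, and Section 4 proves the main theorem and deduces the Weierstrass and Legendre conditions. Section 5, which the main proof does not use, treats the remaining necessary conditions of [4].

## 2. Notation and basic facts from fractional calculus

Let $t_0<t_1$, $0<\alpha\le1$ and $\beta>0$, and put
$$
\rho(t)=(t_1-t)^{\alpha-1},\qquad w(t)=(t_1-t)^{\beta-1}.
$$
We write $PC$ for the space of functions $[t_0,t_1]\to\mathbb R^n$ that are continuous apart from finitely many interior jumps. The values at the jumps are immaterial.

**Definition 2.1.** The left and right Riemann–Liouville integrals of an integrable function $v$ are
$$
(I^\alpha_{t_0+}v)(t)=\frac1{\Gamma(\alpha)}\int_{t_0}^t(t-s)^{\alpha-1}v(s)\,ds,\qquad
(I^\alpha_{t_1-}v)(t)=\frac1{\Gamma(\alpha)}\int_t^{t_1}(s-t)^{\alpha-1}v(s)\,ds .
$$
The Caputo derivative is ${}^cD^\alpha_{t_0+}x=\frac d{dt}I^{1-\alpha}_{t_0+}(x-x(t_0))$, where $I^0_{t_0+}$ is the identity. The space $PC^\alpha$ consists of the functions $x=x(t_0)+I^\alpha_{t_0+}v$ with $v\in PC$.

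For such $x$, the standard identity $I^{1-\alpha}_{t_0+}I^\alpha_{t_0+}v=I^1_{t_0+}v$ (see [10]) gives ${}^cD^\alpha_{t_0+}x=v$ wherever $v$ is continuous. We also need the following well-known estimate.

**Proposition 2.1.** *If $v\in PC$ and $h=I^\alpha_{t_0+}v$, then*
$$
\|h(t)-h(s)\|\le\frac{2\|v\|_{L^\infty}}{\Gamma(\alpha+1)}(t-s)^\alpha,\qquad t_0\le s\le t\le t_1. \tag{1}
$$

*Proof.* The left side is at most $\|v\|_{L^\infty}/\Gamma(\alpha)$ times
$$
\int_{t_0}^s\big[(s-r)^{\alpha-1}-(t-r)^{\alpha-1}\big]dr+\int_s^t(t-r)^{\alpha-1}dr,
$$
and neither integral exceeds $(t-s)^\alpha/\alpha$. ∎

## 3. An averaging lemma for fractional calculus of variations

Fix a segment $\Delta\subset(t_0,t_1)$ of positive length, numbers $\lambda_1,\dots,\lambda_m$ and vectors $\xi_1,\dots,\xi_m\in\mathbb R^n$ such that
$$
\lambda_i>0,\qquad \sum_i\lambda_i=1,\qquad \sum_i\lambda_i\xi_i=0. \tag{2}
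$$
Call $\int_S\rho\,dt$ the *mass* of a set $S$. Divide $\Delta$ into $N$ cells of equal length. Divide each cell into $m$ consecutive intervals, the $i$-th of which carries the fraction $\lambda_i$ of the mass of the cell. Let $E_i^N$ be the union of the $i$-th intervals of all the cells, and define
$$
v_N=\xi_i\ \text{ on }E_i^N,\qquad v_N=0\ \text{ outside }\Delta,\qquad h_N=I^\alpha_{t_0+}v_N\in PC^\alpha .
$$

**Lemma 3.1.** *1) For every $f\in L^1(\Delta)$ and every $i$,*
$$
\lim_{N\to\infty}\int_{E_i^N}f\,dt=\lambda_i\int_\Delta f\,dt. \tag{3}
$$
*2) We have $h_N(t_0)=h_N(t_1)=0$ for every $N$, and $\|h_N\|_C\to0$.*

*Proof.* 1) The difference $\int_{E_i^N}f-\lambda_i\int_\Delta f$ is linear in $f$, and its modulus is at most $\|f\|_{L^1}$. Since $f/\rho$ can be approximated in $L^1(\Delta)$ by step functions, it suffices to take $f=\rho$ on an interval $S$ and $f=0$ elsewhere. By construction, cells lying inside or outside $S$ contribute nothing to the difference. At most two cells remain, and their mass tends to zero.

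2) Clearly $h_N(t_0)=0$, and by (2)
$$
\Gamma(\alpha)h_N(t_1)=\sum_i\xi_i\int_{E_i^N}\rho\,dt=\Big(\sum_i\lambda_i\xi_i\Big)\int_\Delta\rho\,dt=0 .
$$
For fixed $t$, let $f(s)=(t-s)^{\alpha-1}$ if $s<t$ and $f(s)=0$ otherwise. By (3),
$$
\Gamma(\alpha)h_N(t)=\sum_i\xi_i\int_{E_i^N}f\,ds\ \longrightarrow\ \Big(\sum_i\lambda_i\xi_i\Big)\int_\Delta f\,ds=0 .
$$
The functions $h_N$ are equicontinuous by (1), so the convergence is uniform. ∎

## 4. The Weierstrass and Legendre necessary conditions

Consider in $PC^\alpha$ the problem
$$
J(x)=\int_{t_0}^{t_1}w(t)\,L\big(t,x(t),({}^cD^\alpha_{t_0+}x)(t)\big)\,dt\to\min,\qquad x(t_0)=x_0,\quad x(t_1)=x_1. \tag{P}
$$
Functions in $PC^\alpha$ with these end values are called admissible.

**Definition 4.1.** An admissible function $x^0$ is a *strong local minimizer* if, for some $\delta>0$, we have $J(x^0+h)\ge J(x^0)$ whenever $x^0+h$ is admissible and $\|h\|_C<\delta$. It is a *weak local minimizer*, with radius $\delta$, if this inequality holds whenever $x^0+h$ is admissible and $\|h\|_C+\|{}^cD^\alpha_{t_0+}h\|_{L^\infty}<\delta$.

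Write $y^0={}^cD^\alpha_{t_0+}x^0$, and let $T\subset[t_0,t_1]$ be the set of continuity points of $y^0$. The *graph* of $x^0$ is the compact set $G$ of points $(t,x^0(t),y^0(t))$, where at a jump both one-sided values of $y^0$ are taken. From now on, $\Omega$ is a relatively open subset of $[t_0,t_1]\times\mathbb R^n\times\mathbb R^n$ containing $G$. We abbreviate
$$
g(t,\xi)=L(t,x^0(t),y^0(t)+\xi)-L(t,x^0(t),y^0(t)).
$$

**Theorem 4.1.** *Let $L$ be continuous on $\Omega$ and let $\tau\in T$. Let $\lambda_i,\xi_i$ satisfy (2), with $(\tau,x^0(\tau),y^0(\tau)+\xi_i)\in\Omega$ for all $i$. If $x^0$ is a strong local minimizer in (P), or a weak local minimizer with radius $\delta>\max_i\|\xi_i\|$, then*
$$
\sum_i\lambda_i\,g(\tau,\xi_i)\ge0. \tag{4}
$$
*In particular, the inequality*
$$
aL\big(\tau,x^0(\tau),y^0(\tau)+\xi\big)+bL\Big(\tau,x^0(\tau),y^0(\tau)-\frac ab\xi\Big)-(a+b)L\big(\tau,x^0(\tau),y^0(\tau)\big)\ge0 \tag{5}
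$$
*holds at every $\tau\in T$:*

*1) for a strong local minimizer, for all $a,b>0$ and all $\xi$ for which the arguments of $L$ lie in $\Omega$, hence for all $\xi\in\mathbb R^n$ if $\Omega$ does not restrict $y$;*

*2) for a weak local minimizer, for all $0<a\le b$ and $\|\xi\|<\delta$, with some $\delta>0$ independent of $\tau$.*

*Proof.* Suppose that (4) fails. By continuity, there is a segment $\Delta\subset T\cap(t_0,t_1)$ of positive length, close to $\tau$, such that
$$
\sum_i\lambda_i\,g(t,\xi_i)<0\quad\text{and}\quad (t,x^0(t),y^0(t)+\xi_i)\in\Omega\qquad(t\in\Delta,\ 1\le i\le m).
$$
Take $v_N$ and $h_N$ from Section 3. By Lemma 3.1, the function $x^0+h_N$ is admissible. Its Caputo derivative is $y^0+v_N$.

For all $N$ and all $t\in T$, the point $(t,x^0(t),y^0(t)+v_N(t))$ lies in the compact set
$$
G\cup\{(t,x^0(t),y^0(t)+\xi_i):t\in\Delta,\ 1\le i\le m\}\subset\Omega,
$$
and $L$ is uniformly continuous on a neighborhood of this set. Since $\|h_N\|_C\to0$ and $w$ is integrable, deleting $h_N$ from the second argument of $L$ changes $J(x^0+h_N)$ by $o(1)$. Therefore, by (3),
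$$
J(x^0+h_N)-J(x^0)=\sum_i\int_{E_i^N}w(t)\,g(t,\xi_i)\,dt+o(1)\ \longrightarrow\ \int_\Delta w(t)\sum_i\lambda_i\,g(t,\xi_i)\,dt<0 .
$$
As $\|h_N\|_C\to0$ and $\|v_N\|_{L^\infty}=\max_i\|\xi_i\|$, this contradicts minimality in both cases. Thus (4) holds.

Inequality (5) is the case $m=2$, $\lambda_1=\frac a{a+b}$, $\lambda_2=\frac b{a+b}$, $\xi_1=\xi$, $\xi_2=-\frac ab\xi$. For 2), decrease the radius $\delta$ so that $\Omega$ contains the $\delta$-neighborhood of $G$, and note that $\|\xi_2\|\le\|\xi_1\|<\delta$. ∎

**Remark 4.1.** Assertions 1) and 2) give Theorem 6.1 of [4] without its assumption on $L_x$. That theorem asks for continuity in a neighborhood of the graph. In the strong case the neighborhood must be understood to contain the points at which (5) evaluates $L$, and it is used in this way in formulas (27) and (28) of [4].

Some such condition is unavoidable. On $[0,1]$, with $n=1$ and zero end values, let $L=-1$ when $(t,y)=(\frac12,1)$ and $L=0$ otherwise. Then $J\equiv0$ and $L$ vanishes near the graph of $x^0=0$, but (5) fails for $\tau=\frac12$, $a=b=\xi=1$.

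**Corollary 4.1 (The Weierstrass condition).** *Let $L$ be continuous on $\Omega$ and differentiable in $y$ at $(\tau,x^0(\tau),y^0(\tau))$, where $\tau\in T$. If $x^0$ is a strong local minimizer, then*
$$
\mathcal E(\xi):=g(\tau,\xi)-\big\langle L_y(\tau,x^0(\tau),y^0(\tau)),\xi\big\rangle\ge0
$$
*whenever $(\tau,x^0(\tau),y^0(\tau)+\xi)\in\Omega$. If $x^0$ is a weak local minimizer, the inequality holds for $\|\xi\|<\delta$, with $\delta$ as in assertion 2).*

*Proof.* For $b=1$ and small $a>0$, inequality (5) reads $g(\tau,\xi)+g(\tau,-a\xi)/a\ge0$. Let $a\to0$. ∎

**Corollary 4.2 (The Legendre condition).** *If, in addition, $L$ is twice differentiable in $y$ at this point, then for a weak local minimizer the matrix $L_{yy}(\tau,x^0(\tau),y^0(\tau))$ is positive semidefinite.*

*Proof.* This matrix is the Hessian of $\mathcal E$ at its local minimum point $\xi=0$. ∎

The next example shows that (4) carries more information than (5).

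**Example 4.1.** Let $n=2$, $x_0=x_1=0$ and
$$
L=\sqrt{\|x\|}+F(y),\qquad F(y)=\frac{y_1y_2(y_1+y_2)}{y_1^2+y_2^2},\quad F(0)=0 .
$$
The integrand is continuous, but $L_x$ does not exist along $x^0=0$. Since $F(sy)=sF(y)$ for all real $s$, condition (5) holds along $x^0$ with equality. Now take $\lambda_i=\frac13$ and the vectors $(s,0)$, $(0,s)$, $(-s,-s)$ with small $s>0$. The sum in (4) equals $-s/3$, so $x^0$ is not even a weak local minimizer.

## 5. The Euler–Lagrange condition and the fractional isoperimetric problem

The other necessary conditions of [4] follow from the classical proof of the Lagrange multiplier rule, once the right end condition is treated as a constraint. Let $J_0,J_1$ be functionals of the form (P) with integrands $L_0,L_1$. The isoperimetric problem is to minimize $J_0$ over the admissible functions with $J_1(x)=l_1$. Below, $[t]$ stands for $(t,x^0(t),y^0(t))$.

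**Theorem 5.1.** *Let $L_i,L_{ix},L_{iy}$, $i=0,1$, be continuous on $\Omega$, and let $x^0$ be a weak local minimizer in the isoperimetric problem. Then there are $(\mu_0,\mu_1)\ne(0,0)$ and $k\in\mathbb R^n$ such that $L=\mu_0L_0+\mu_1L_1$ satisfies*
$$
(t_1-t)^{1-\alpha}\big(I^\alpha_{t_1-}(wL_x[\cdot])\big)(t)+(t_1-t)^{\beta-\alpha}L_y[t]=\frac k{\Gamma(\alpha)},\qquad t\in T\setminus\{t_1\}. \tag{6}
$$
*If $\beta>\alpha$, then $k=0$. Without the isoperimetric constraint, the same conclusions hold with $L=L_0$.*

*Proof.* For small $v\in PC$ put
$$
\Phi(v)=\big(J_0(x^0+I^\alpha_{t_0+}v),\ J_1(x^0+I^\alpha_{t_0+}v),\ (I^\alpha_{t_0+}v)(t_1)\big)\in\mathbb R^{n+2}.
$$
On each finite-dimensional subspace, $\Phi$ is continuously differentiable near $0$. Suppose that its first variation at $0$ maps $PC$ onto $\mathbb R^{n+2}$. The inverse function theorem, applied on a suitable subspace of dimension $n+2$, then gives arbitrarily small $v$ with $\Phi(v)=\Phi(0)-(\varepsilon,0,0)$, $\varepsilon>0$. This contradicts minimality.

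Hence some nonzero vector $(\mu_0,\mu_1,-k)$ is orthogonal to the range of the first variation. By Fubini's theorem, this means that
$$
\int_{t_0}^{t_1}\Big\langle I^\alpha_{t_1-}(wL_x[\cdot])+wL_y[\cdot]-\frac{k\rho}{\Gamma(\alpha)},\ v\Big\rangle\,dt=0,\qquad v\in PC. \tag{7}
$$
A linear change of variable gives $\big(I^\alpha_{t_1-}(wL_x[\cdot])\big)(t)=(t_1-t)^{\alpha+\beta-1}q(t)$, where
$$
q(t)=\frac1{\Gamma(\alpha)}\int_0^1\sigma^{\alpha-1}(1-\sigma)^{\beta-1}L_x[t+\sigma(t_1-t)]\,d\sigma .
$$
The function $q$ is bounded, and it is continuous on $[t_0,t_1)$ by dominated convergence. So the first factor in (7) is continuous on $T\setminus\{t_1\}$. Taking $v$ constant on a short interval and zero elsewhere shows that this factor vanishes there. Division by $\rho$ gives (6).

If $\mu_0=\mu_1=0$, then (6) forces $k=0$, which is excluded. The first term of (6) equals $(t_1-t)^\beta q(t)$, so for $\beta>\alpha$ the limit $t\to t_1$ gives $k=0$. If there is no isoperimetric constraint, omit the second component of $\Phi$. Then $\mu_0\ne0$, and we normalize it to $1$. ∎

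**Remark 5.1.** For $\beta>\alpha$, equation (6) is the equation in Theorems 4.1 and 5.1 of [4]. For $\beta\le\alpha$ it takes their form after multiplication by $(t_1-t)^{\alpha-\beta}$. Both forms extend to $t=t_1$ by continuity. The requirement $k\ne0$ in Theorem 4.1 of [4] should be omitted, as $L=y^2$, $x^0=0$ shows.

**Corollary 5.1 (The Weierstrass–Erdmann conditions).** *Let $L,L_x,L_y$ be continuous on $\Omega$, let $t$ be a jump point of $y^0$, and put $y_\pm=y^0(t\pm0)$. If $x^0$ is a weak local minimizer in (P), then the two vectors $L_y(t,x^0(t),y_\pm)$ have a common value $p$. If $x^0$ is a strong local minimizer, then also*
$$
L(t,x^0(t),y_+)-\langle p,y_+\rangle=L(t,x^0(t),y_-)-\langle p,y_-\rangle. \tag{8}
$$

*Proof.* The first assertion follows from (6) and the continuity of $q$. For the second, apply Corollary 4.1 with $\xi=y_+-y^0(\tau)$ and let $\tau\uparrow t$. This is allowed because $(t,x^0(t),y_+)\in G\subset\Omega$, and it gives "$\ge$" in (8). Taking $\xi=y_--y^0(\tau)$ and $\tau\downarrow t$ gives "$\le$". ∎

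## 6. Conclusion

The necessary condition of [4] for strong and weak local minima follows from one averaging lemma and one passage to the limit. The argument uses two properties of the fractional integral. Its value at $t_1$ is an integral against a positive weight, and it turns rapid oscillations of mean zero into uniformly small functions. The order $\beta$ plays no part beyond making the weight $w$ integrable. The same proof removes the differentiability assumption in $x$ and gives the inequality for any finite number of test vectors.

## References

1. Bourdin L, Ferreira RAC. *Legendre's necessary condition for fractional Bolza functionals with mixed initial/final constraints.* J. Optim. Theory Appl. 2021; **190**:672–708.
2. Bergounioux M, Bourdin L. *Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints.* ESAIM Control Optim. Calc. Var. 2020; **26**.
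3. Yusubov Shikhi Sh, Yusubov Shakir Sh, Mahmudov EN. *The Euler–Lagrange and Legendre necessary conditions for fractional calculus of variations.* arXiv:2506.06736, 2025.
4. Yusubov Shakir Sh, Yusubov Shikhi Sh, Mahmudov EN. *Isoperimetric problem and Weierstrass necessary condition for fractional calculus of variations.* arXiv:2506.12926, 2025.
5. Young LC. *Lectures on the Calculus of Variations and Optimal Control Theory.* Philadelphia: Saunders, 1969.
6. Gamkrelidze RV. *Principles of Optimal Control Theory.* New York: Plenum Press, 1978.
7. Frink AH, Frink O. *Polygonal variations.* Bull. Amer. Math. Soc. 1938; **44**(8):539 ff.
8. Lin P, Yong J. *Controlled singular Volterra integral equations and Pontryagin maximum principle.* arXiv:1712.05911, 2017.
9. Gomoyunov M. *Sensitivity analysis of value functional of fractional optimal control problem with application to construction of optimal feedback control.* arXiv:2210.06053, 2022.
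10. Samko SG, Kilbas AA, Marichev OI. *Fractional Integrals and Derivatives: Theory and Applications.* Yverdon: Gordon and Breach, 1993.
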